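# Model Compression via Isometries of the Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive QR decompositions narrow a radial neural network without changing the function it computes, and gradient descent on the narrow network reproduces a projected gradient descent on the wide one. We give a short proof of this theorem in its full form. Two networks joined by layerwise isometries compute the same function. Being so joined is a linear condition on the weights, so the equality can be differentiated, and one derivative yields every assertion about training. The only outside result used is the QR factorization of a single matrix.

## 1 Introduction

A radial activation rescales a vector by a factor that depends on its length. Networks built from such activations have no preferred basis in their hidden layers, and many of their weights can be redundant. The paper *Model Compression via Symmetries of the Parameter Space*, cited below as [MC], makes this redundancy exact. Given widths $\mathbf n=(n_0,\dots,n_L)$, put

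$$n_0^{\rm red}=n_0,\qquad n_i^{\rm red}=\min(n_i,\,1+n_{i-1}^{\rm red})\quad(0<i<L),\qquad n_L^{\rm red}=n_L.$$

**Theorem 1.1** ([MC]; informal version of Theorems 4.1 and 4.2). *From a radial network with widths $\mathbf n$ one can compute a radial network with widths $\mathbf n^{\rm red}$ such that:*

1. *The two networks define the same function.*
2. *After an orthogonal change of basis, projected gradient descent on the first agrees at every step with gradient descent on the second, up to a constant residual.*

The proof in [MC] treats changing bases and deleting coordinates separately. The first is handled by a group acting on weights and activations. The second is handled by an intermediate parameter space and four linear maps. Each needs its own analysis of the network function, the gradient, and the iterates.

We treat both operations as instances of one equation, $\mathbf W\hat{\mathbf E}=\mathbf E\mathbf X$, which says that isometries $\mathbf E$ carry the layers of a network $\mathbf X$ into those of a network $\mathbf W$. Every solution $(\mathbf W,\mathbf X)$ is a pair of networks with equal losses. For fixed $\mathbf E$ the solutions form a vector space, and differentiating along that space relates the two gradients. The projection that appears is the identity for a change of basis, and is the projection of [MC] for a deletion of coordinates.

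This paper provides:

1. One proposition relating the functions and the training of any two networks joined by isometries;
2. A derivation of the whole of Theorem 1.1 by substituting into that proposition twice.

The complete proof is Appendix B, and Section 5 compares it with the earlier one.

## 2 Related work

**Compression of radial networks.** The results we reprove are Theorems 4.3 and 4.7 of [MC], and Algorithm 1 is theirs. Versions of them appear in Ganev, van Laarhoven & Walters (2021). Ganev & Walters (2022) extend them to acyclic quivers, and explain compression by the fact that rescaling activations preserve subspaces. Bird (2026) combines the same activations with the singular value decomposition to sparsify and resize layers.

**Isometries between networks.** The closest precedent is Appendix I of [MC], where our equation defines the morphisms of a category. Proposition I.7 there states that such morphisms preserve the network function, and sketches a proof by factoring each isometry into an orthogonal map and an inclusion. Theorem I.11 there states the training result for such a factorization and omits the proof, pointing to the earlier argument. Our gradient identity (B.2) specializes to their Proposition C.2 and Lemma F.7(3). Our contribution is to prove the general statement directly, without factoring, so that the special cases need no arguments of their own.

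**Deep linear networks.** Jacot et al. (2021) record that rotations and zero-padding each commute with the gradient in a linear network. Yi & You (2026, Section 3.4) reduce the widths of linear networks using matrices with orthonormal columns. In both works the residual is zero and no projection is needed.

## 3 Neural networks and isometries

### 3.1 Radial neural networks

The weights of a network with widths $\mathbf n$ form a tuple $\mathbf W=(W_1,\dots,W_L)$ in

$$\mathsf{Rep}(\mathbf n)=\prod_{i=1}^L\mathbb R^{n_i\times(1+n_{i-1})},\qquad \langle\mathbf W,\mathbf H\rangle=\sum_i\operatorname{tr}(W_i^TH_i).$$

The first column of $W_i$ is the bias. Fix functions $h_1,\dots,h_L:\mathbb R\to\mathbb R$. On vectors of any dimension, define the **radial activations** $a_i(v)=h_i(|v|)\,v/|v|$, with $a_i(0)=0$. The **features** at an input $x$ and the **neural function** $f_{\mathbf W}$ are

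$$z_0=x,\qquad z_i=a_i\left(W_i\begin{bmatrix}1\\ z_{i-1}\end{bmatrix}\right),\qquad f_{\mathbf W}(x)=z_L.$$

Fix also a finite batch of data $(x_j,y_j)$, a cost function $\mathcal C$, and a learning rate $\eta>0$. The **loss** and the **gradient descent map** are

$$\mathcal L(\mathbf W)=\sum_j\mathcal C(f_{\mathbf W}(x_j),y_j),\qquad \gamma(\mathbf W)=\mathbf W-\eta\nabla\mathcal L(\mathbf W).$$

We use the same symbols for all hidden widths.

A descent step is defined wherever $\mathcal L$ is differentiable. Each identity between iterates below is asserted whenever its left side is defined; we show that the right side is then defined too. Appendix C.1 covers backpropagation through points of non-differentiability.

### 3.2 Frames

**Definition 3.1.** A **frame** from widths $\mathbf m$ to widths $\mathbf n$ is a list of matrices $E_i\in\mathbb R^{n_i\times m_i}$, for $0\le i\le L$, such that $E_i^TE_i=\mathrm{id}$ and both $E_0$ and $E_L$ are identity matrices. We write

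$$\hat E_i=\begin{bmatrix}1&0\\0&E_i\end{bmatrix},\qquad \mathbf E=(E_1,\dots,E_L),\qquad \hat{\mathbf E}=(\hat E_0,\dots,\hat E_{L-1}).$$

Tuples are multiplied and transposed entry by entry. For $\mathbf X\in\mathsf{Rep}(\mathbf m)$ and $\mathbf H,\mathbf W\in\mathsf{Rep}(\mathbf n)$, set

$$\begin{aligned}
\mathbf E\cdot\mathbf X&=\mathbf E\mathbf X\hat{\mathbf E}^T,\\
\mathrm{Pr}_{\mathbf E}(\mathbf H)&=\mathbf H-(\mathrm{id}-\mathbf E\mathbf E^T)\,\mathbf H\,\hat{\mathbf E}\hat{\mathbf E}^T,\\
\gamma_{\mathbf E}(\mathbf W)&=\mathbf W-\eta\,\mathrm{Pr}_{\mathbf E}(\nabla\mathcal L(\mathbf W)).
\end{aligned}$$

**Example 3.2.** Two kinds of frame will be used.

1. **Change of basis.** Let $O(\mathbf n)$ be the group of frames $\mathbf Q$ from $\mathbf n$ to itself. Here $\mathbf Q\mathbf Q^T=\mathrm{id}$, so $\mathrm{Pr}_{\mathbf Q}$ is the identity and $\gamma_{\mathbf Q}=\gamma$.
2. **Coordinate inclusion.** Let $J_i$ consist of the first $n_i^{\rm red}$ columns of $\mathrm{id}_{n_i}$. Then $\mathbf J\cdot\mathbf X$ is $\mathbf X$ padded with zeros. The map $\mathrm{Pr}_{\mathbf J}$ erases the entries of $H_i$ that lie in both the last $n_i-n_i^{\rm red}$ rows and the first $1+n_{i-1}^{\rm red}$ columns.

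**Proposition 3.3.** *Let $\mathbf E$ be a frame from $\mathbf m$ to $\mathbf n$. If $\mathbf W\in\mathsf{Rep}(\mathbf n)$ and $\mathbf X\in\mathsf{Rep}(\mathbf m)$ satisfy*

$$\mathbf W\hat{\mathbf E}=\mathbf E\mathbf X,\tag{3.1}$$

*then $f_{\mathbf W}=f_{\mathbf X}$, and for all $k\ge0$,*

$$\gamma_{\mathbf E}^k(\mathbf W)=\mathbf E\cdot\gamma^k(\mathbf X)+(\mathbf W-\mathbf E\cdot\mathbf X).$$

## 4 Main theoretical results

### 4.1 The QR decomposition

Every real $p\times q$ matrix is the product of an orthogonal $p\times p$ matrix and an upper triangular $p\times q$ matrix (Golub & Van Loan, 2013, Section 5.2). Only the first $\min(p,q)$ rows of the triangular factor can be nonzero. For $p=n_i$ and $q=1+n_{i-1}^{\rm red}$ this number is $n_i^{\rm red}$, so step 2 below is always possible.

> **Algorithm 1** (QR dimensional reduction, from [MC]). Input: $\mathbf W\in\mathsf{Rep}(\mathbf n)$.
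>
> 1. Let $Q_0$ and $Q_L$ be identity matrices.
> 2. For $i=1,\dots,L-1$, factor $W_i\hat Q_{i-1}\hat J_{i-1}=Q_iJ_iR_i$, with $Q_i$ orthogonal and $R_i$ upper triangular.
> 3. Set $R_L=W_L\hat Q_{L-1}\hat J_{L-1}$.
> 4. Return $\mathbf Q$, $\mathbf R$, and $\mathbf U=\mathbf W\hat{\mathbf Q}(\mathrm{id}-\hat{\mathbf J}\hat{\mathbf J}^T)\hat{\mathbf Q}^T$.

No rank assumption is made, and the results hold for every choice of the factorizations.

**Theorem 4.1** ([MC, Theorem 4.3]). *For any $\mathbf W\in\mathsf{Rep}(\mathbf n)$, Algorithm 1 returns $\mathbf Q\in O(\mathbf n)$, $\mathbf R\in\mathsf{Rep}(\mathbf n^{\rm red})$ and $\mathbf U\in\mathsf{Rep}(\mathbf n)$ such that:*

1. *$R_1,\dots,R_{L-1}$ are upper triangular;*
2. *$\mathbf W=\mathbf Q\cdot(\mathbf J\cdot\mathbf R)+\mathbf U$;*
3. *$f_{\mathbf W}=f_{\mathbf R}$.*

### 4.2 Projected gradient descent

By Example 3.2, the projected descent map $\gamma_{\rm proj}$ of [MC, Definition 4.6] is $\gamma_{\mathbf J}$. Write $\gamma_{\rm red}$ for $\gamma$ on $\mathsf{Rep}(\mathbf n^{\rm red})$.

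**Theorem 4.2** ([MC, Theorem 4.7]). *With $\mathbf W,\mathbf Q,\mathbf R,\mathbf U$ as above, for all $k\ge0$,*

$$\gamma^k(\mathbf W)=\mathbf Q\cdot\gamma^k(\mathbf Q^{-1}\cdot\mathbf W),\qquad
\gamma_{\rm proj}^k(\mathbf Q^{-1}\cdot\mathbf W)=\mathbf J\cdot\gamma_{\rm red}^k(\mathbf R)+\mathbf Q^{-1}\cdot\mathbf U.$$

The statements in [MC] leave the zero-padding $\mathbf J\cdot{}$ implicit.

## 5 Comparison of proofs

| Task | In [MC] | Here |
|---|---|---|
| Comparing neural functions | Lemma D.3, Equation E.2, Lemma F.7(1–2) | One induction on layers |
| Comparing gradients | Proposition C.2, Lemma F.7(3) | One derivative |
| Comparing iterates | Proposition C.2, Section F.3 | One induction on steps |
| Group action on activations and its stabilizer | Definition D.4, Propositions D.5 and E.3 | Not needed |
| Interpolating space and its four maps | Sections F.1 and F.3, including Proposition F.2 | Not needed |

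The saving comes from the linearity of (3.1). A single comparison of neural functions covers the rotated network, the compressed network, the perturbations needed to compute gradients, and all later iterates.

The table concerns [MC]. As outlined by its authors, the proof of Ganev, van Laarhoven & Walters (2021) also uses an induction on layers for compression and a separate result on orthogonal symmetries for training. The subspace argument of Ganev & Walters (2022) is brief, but it addresses only the compression half of the theorem.

## 6 Conclusions and future work

Lossless compression, the orthogonal equivariance of gradient descent, and the correspondence with projected descent all follow from one linear relation between two networks. The proof needs only that the activations commute with linear isometries. It does not estimate how far projected descent drifts from ordinary descent when the residual is nonzero, a question raised in Section 6 of [MC].

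## References

[MC] Anonymous. Model compression via symmetries of the parameter space. Manuscript submitted for double-blind review.

George Bird. Isotropic activation functions enable deindividuated neurons and adaptive topologies. *arXiv:2602.23405*, 2026.

Iordan Ganev, Twan van Laarhoven, and Robin Walters. Universal approximation and model compression for radial neural networks. *arXiv:2107.02550*, first posted 2021.

Iordan Ganev and Robin Walters. Quiver neural networks. *arXiv:2207.12773*, 2022.

Gene H. Golub and Charles F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 4th edition, 2013.

Arthur Jacot, François Ged, Berfin Şimşek, Clément Hongler, and Franck Gabriel. Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. *arXiv:2106.15933*, 2021.

Jinran Yi and Lei You. Lost in discretization: Which conservation laws survive gradient steps? *arXiv:2612.47272*, 2026.

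## A Organization of appendices

Appendix B proves Proposition 3.3 and both theorems. Appendix C treats variants and is not used in those proofs.

## B Proofs

### B.1 Proof of Proposition 3.3

**Step 1: the functions agree.** Since $E_i$ is linear and preserves length, $a_i(E_iv)=E_ia_i(v)$. Let $z_i$ and $z_i'$ be the features of $\mathbf W$ and $\mathbf X$ at the same input. We claim that $z_i=E_iz_i'$. This holds for $i=0$, and inductively (3.1) gives

$$z_i=a_i\left(W_i\hat E_{i-1}\begin{bmatrix}1\\ z'_{i-1}\end{bmatrix}\right)
=a_i\left(E_iX_i\begin{bmatrix}1\\ z'_{i-1}\end{bmatrix}\right)=E_iz_i'.$$

As $E_L=\mathrm{id}$, we obtain $f_{\mathbf W}=f_{\mathbf X}$.

**Step 2: differentiate.** For any $\mathbf H\in\mathsf{Rep}(\mathbf n)$, the identity $\hat{\mathbf E}^T\hat{\mathbf E}=\mathrm{id}$ gives

$$\mathrm{Pr}_{\mathbf E}(\mathbf H)\,\hat{\mathbf E}=\mathbf E\,(\mathbf E^T\mathbf H\hat{\mathbf E}).$$

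So the pair $(\mathrm{Pr}_{\mathbf E}(\mathbf H),\mathbf E^T\mathbf H\hat{\mathbf E})$ also solves the linear equation (3.1). Add $t$ times this pair to $(\mathbf W,\mathbf X)$ and apply Step 1:

$$\mathcal L\big(\mathbf W+t\,\mathrm{Pr}_{\mathbf E}(\mathbf H)\big)=\mathcal L\big(\mathbf X+t\,\mathbf E^T\mathbf H\hat{\mathbf E}\big).\tag{B.1}$$

(For $t=1$ and $\mathbf H=\mathbf E\cdot\mathbf Y$ this reads $\mathcal L(\mathbf W+\mathbf E\cdot\mathbf Y)=\mathcal L(\mathbf X+\mathbf Y)$, so differentiability at $\mathbf W$ implies differentiability at $\mathbf X$.) The derivative of (B.1) at $t=0$ is

$$\langle\nabla\mathcal L(\mathbf W),\mathrm{Pr}_{\mathbf E}(\mathbf H)\rangle
=\langle\nabla\mathcal L(\mathbf X),\mathbf E^T\mathbf H\hat{\mathbf E}\rangle
=\langle\mathbf E\cdot\nabla\mathcal L(\mathbf X),\mathbf H\rangle.$$

The map $\mathrm{Pr}_{\mathbf E}$ is self-adjoint, because $\mathbf E\mathbf E^T$ and $\hat{\mathbf E}\hat{\mathbf E}^T$ are symmetric. Since $\mathbf H$ is arbitrary,

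$$\mathrm{Pr}_{\mathbf E}(\nabla\mathcal L(\mathbf W))=\mathbf E\cdot\nabla\mathcal L(\mathbf X).\tag{B.2}$$

**Step 3: iterate.** Put $\mathbf Y=-\eta\nabla\mathcal L(\mathbf X)$. By (B.2),

$$\gamma_{\mathbf E}(\mathbf W)=\mathbf W+\mathbf E\cdot\mathbf Y,\qquad \gamma(\mathbf X)=\mathbf X+\mathbf Y.$$

This update leaves $\mathbf W-\mathbf E\cdot\mathbf X$ unchanged. It also preserves (3.1), since $(\mathbf E\cdot\mathbf Y)\hat{\mathbf E}=\mathbf E\mathbf Y$. Induction on $k$ finishes the proof. $\square$

### B.2 Proof of Theorems 4.1 and 4.2

Algorithm 1 makes $R_1,\dots,R_{L-1}$ upper triangular and ensures that $\mathbf W\hat{\mathbf Q}\hat{\mathbf J}=\mathbf Q\mathbf J\mathbf R$. Substituting this into the definition of $\mathbf U$ gives

$$\mathbf U=\mathbf W-\mathbf Q\mathbf J\mathbf R\hat{\mathbf J}^T\hat{\mathbf Q}^T=\mathbf W-\mathbf Q\cdot(\mathbf J\cdot\mathbf R).$$

Let $\mathbf T=\mathbf Q^{-1}\cdot\mathbf W=\mathbf Q^T\mathbf W\hat{\mathbf Q}$. Then

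$$\mathbf W\hat{\mathbf Q}=\mathbf Q\mathbf T\qquad\text{and}\qquad\mathbf T\hat{\mathbf J}=\mathbf J\mathbf R.$$

Both are instances of (3.1), with residuals $\mathbf W-\mathbf Q\cdot\mathbf T=0$ and $\mathbf T-\mathbf J\cdot\mathbf R=\mathbf Q^{-1}\cdot\mathbf U$. Since $\gamma_{\mathbf Q}=\gamma$ and $\gamma_{\mathbf J}=\gamma_{\rm proj}$, Proposition 3.3 gives $f_{\mathbf W}=f_{\mathbf T}=f_{\mathbf R}$ and

$$\gamma^k(\mathbf W)=\mathbf Q\cdot\gamma^k(\mathbf T),\qquad
\gamma_{\rm proj}^k(\mathbf T)=\mathbf J\cdot\gamma_{\rm red}^k(\mathbf R)+\mathbf Q^{-1}\cdot\mathbf U.\qquad\square$$

## C Discussion

### C.1 Points of non-differentiability

For activations such as the shifted ReLU, implementations assign a value to the derivative at each kink. We check that Theorem 4.2 then holds for every $k$, with no differentiability condition.

The Jacobian of $a_i$ has the form

$$D_i(v)=\alpha_i(|v|)\,\mathrm{id}+\beta_i(|v|)\,vv^T,$$

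where $\alpha_i(r)=h_i(r)/r$ and $\beta_i(r)=(rh_i'(r)-h_i(r))/r^3$ at each $r>0$ where $h_i'$ exists. Choose any values at the remaining radii, the same for all widths. Likewise, choose any value for the gradient of the cost where it is undefined.

Write $W_i=[\,b_i\ \ A_i\,]$ and $u_i=b_i+A_iz_{i-1}$. For one sample, backpropagation starts from the cost gradient $g_L$ at $z_L$ and computes

$$\delta_i=D_i(u_i)g_i,\qquad g_{i-1}=A_i^T\delta_i,\qquad G_i=\delta_i\,[\,1\ \ z_{i-1}^T\,].$$

The sum of $\mathbf G$ over the samples replaces $\nabla\mathcal L(\mathbf W)$.

Assume (3.1), and use primes for the quantities belonging to $\mathbf X$. Step 1 gives $z_i=E_iz_i'$ and $u_i=E_iu_i'$, so $g_L=g_L'$. The form of $D_i$ and equation (3.1) give

$$E_i^TD_i(u_i)=D_i(u_i')E_i^T,\qquad E_{i-1}^TA_i^T=(A_i')^TE_i^T.$$

By downward induction, $E_i^Tg_i=g_i'$ and $E_i^T\delta_i=\delta_i'$. Moreover $G_i=\delta_i\,[\,1\ \ (z'_{i-1})^T\,]\,\hat E_{i-1}^T$, so $\mathbf G\hat{\mathbf E}\hat{\mathbf E}^T=\mathbf G$. Therefore

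$$\mathrm{Pr}_{\mathbf E}(\mathbf G)=\mathbf E\mathbf E^T\mathbf G=\mathbf E\cdot\mathbf G'.$$

Summing over the samples gives (B.2). Step 3 and Section B.2 then apply unchanged.

### C.2 Other formulations

**Projecting the iterate.** Ganev, van Laarhoven & Walters (2021) project the weights after each step instead of projecting the gradient. Under (3.1) we have $(\mathrm{id}-\mathbf E\mathbf E^T)\mathbf W\hat{\mathbf E}=0$, so $\mathrm{Pr}_{\mathbf E}(\mathbf W)=\mathbf W$ and $\mathrm{Pr}_{\mathbf E}(\gamma(\mathbf W))=\gamma_{\mathbf E}(\mathbf W)$. Since (3.1) persists, the two rules give the same trajectory.

**Staying in the original coordinates.** The frame $\mathbf E=\mathbf Q\mathbf J$ satisfies $\mathbf W\hat{\mathbf E}=\mathbf E\mathbf R$. One application of Proposition 3.3 therefore gives both $f_{\mathbf W}=f_{\mathbf R}$ and $\gamma_{\mathbf E}^k(\mathbf W)=\mathbf E\cdot\gamma_{\rm red}^k(\mathbf R)+\mathbf U$. This form of Theorem 1.1 uses only the first $n_i^{\rm red}$ columns of each $Q_i$.
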